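# Joins via Resolution: Submodular Width Is Out of Reach in the Binary Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric resolution, the inference rule of the Tetris join algorithm, attains the fractional hypertree width bound. We show that it cannot attain the submodular width bound. Neither can general resolution on the bits of the attribute values, whatever gaps the indices supply.

For every large $r$ we construct a query of arity $r$ with instances of size $N$ that need refutations of size $N^{\Omega(r\cdot\mathrm{subw})}$, even after every domain is reordered with full knowledge of the data. This is optimal up to the constant in the exponent. When the encoding of values is fixed by the instance, a gap appears already for the $2\times3$ grid: its submodular width is $3/2$, and its worst-case resolution exponent is exactly $5/3$. We also show that general and geometric resolution have the same worst-case exponent for every query, on values of $O(\log N)$ bits. The lower bounds do not cover unary encodings or extension variables.

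## 1 Introduction

The running time of a join algorithm is usually described by a width of the query. Acyclic queries can be decided in near-linear time [21], and arbitrary queries in time $\tilde O(N^{\mathrm{fhtw}})$, where fhtw is the fractional hypertree width [13]. Marx introduced the smaller *submodular width* [16], and the PANDA algorithm decides every query in time $\tilde O(N^{\mathrm{subw}})$ [4].

Abo Khamis, Ngo, Ré and Rudra [3] showed that many bounds of this kind follow from one inference rule. An index supplies boxes that contain no tuples. Their algorithm, Tetris, combines these boxes by *geometric resolution*, a special case of logical resolution. In effect, Tetris is backtracking search with clause learning. It attains the fhtw bound, but its authors note that they could not obtain submodular width. This leaves the following question.

> Does every empty join have a resolution refutation of size $N^{\mathrm{subw}+o(1)}$?

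A positive answer would suggest that a better branching and caching policy could replace the data partitioning in PANDA. We show that the answer is negative, so no such policy exists.

**Example 1.1.** The *domino* is the query consisting of two 4-cycles with a common edge:

```
A1 --- A --- A2
|      |      |
B1 --- B --- B2
```

Its submodular width is $3/2$. To attain this exponent, one splits the values into heavy and light ones and treats each case separately, as for a single 4-cycle [5]. Within a case, the algorithm can assume that the value of $A_1$ is heavy without storing that value. A clause can only store bits. If heaviness is not visible in a few bits, then remembering it is expensive. We show that this raises the exponent to $5/3$.

The same obstacle lies behind our main result. Submodular width promises a cheap tree decomposition once the skew of the data is fixed. A refutation must keep forgetting values in order to stay small, and an adversary can then change the skew of the forgotten part.

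| Query | subw | Geometric resolution, upper bound | General resolution, lower bound |
|---|---|---|---|
| Any query of arity $r$ | $w$ | $\tilde O(N^{rw})$, from [3] | |
| $Q_r$, of large arity $r$ | $w$ | $\tilde O(N^{rw})$ | $N^{\Omega(rw)}$, under every domain reordering |
| Domino | $3/2$ | $\tilde O(N^{5/3})$ | $N^{5/3-\epsilon}$, for a fixed encoding |

*Table 1: Worst-case refutation size in the binary encoding.*

Our first contribution is the lower bound for $Q_r$ (Theorem 5.4). It shows that the largest ratio between the resolution exponent and submodular width, over queries of arity $r$, is $\Theta(r)$. On these queries, no resolution strategy improves the exponent of Tetris by more than a constant factor, whereas PANDA improves it by a factor $\Omega(r)$. Sorting the domains by degree, or in any other way, does not help.

Our second contribution is the exact exponent of the domino (Theorem 4.3 and Corollary 5.3). The queries $Q_r$ are very large, and the domino shows that six attributes and binary relations suffice for a separation.

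Finally, we compare the two kinds of resolution. General resolution can be polynomially shorter than geometric resolution on particular instances [3, Appendix J]. We prove that this advantage disappears in the worst case, for every query (Theorem 5.2).

Our refutations may use every valid gap of every relation, with no restriction on variable order, regularity or memory. The lower bounds therefore apply to Tetris with any indices. They also apply to clause-learning solvers with restarts that are run on gap clauses and introduce no new variables.

## 2 Related Work

**Width notions and join algorithms.** Marx's algorithm [16], PANDA [4], and the recent Jaguar and Guanaco algorithms [1, 2] partition the data and use different decompositions on different parts. Bringmann and Gorbachev [10] separate several relatives of submodular width on graphs. Hyperedges that follow the branches of a binary tree were used by Marx [15] to separate adaptive width from fhtw. We use such trees as a building block.

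**Geometric resolution.** The closest work is [3]. Its lower bound for unrestricted geometric resolution concerns cliques, and its exponent equals their submodular width. Alway, Blais and Salihoglu [6] show that reordering the domains can make Tetris much faster. This is why we prove our main theorem for all reorderings.

**Resolution lower bounds.** Lower bounds with exponent linear in the number of attributes are known for clique formulas [7]. Here we need an exponent that exceeds the running time of a known algorithm. We use Tseitin's parity contradiction [20] with a robber strategy [18], as in Atserias, Bulatov and Dalmau [8]. We also use the game view of refutations [17] and random restrictions [9].

Three further ideas have precedents. The encoding in Theorem 5.2 is a sparse relative of the indexing gadget, for which [11] proves a nearly tight lifting theorem. Sharing strings between neighbouring attributes, as we do in the domino, is familiar from reductions of cliques to cycles [14]. The induction in Lemma 5.6 resembles the analysis of the greedy cup game [12].

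## 3 Preliminaries

### 3.1 Join queries

A query $Q$ is a hypergraph $(V,E)$ in which every attribute belongs to an edge. Its *arity* is the largest size of an edge. An instance $I$ assigns a relation $R_e\subseteq(\{0,1\}^d)^e$ to each edge $e$, and $N$ is the total number of tuples. The instance is *empty* if its join is empty. The query is fixed, and $\tilde O$ hides factors polynomial in $d$ and $\log N$. A *reordering* applies one permutation of $\{0,1\}^d$ to the values of each attribute.

A function $h$ on subsets of $V$ is *admissible* if it is monotone and submodular, $h(\emptyset)=0$, and $h(e)\le1$ for all $e\in E$. The submodular width is
$$\mathrm{subw}(Q)=\max_{h\text{ admissible}}\ \min_{\text{tree decompositions}}\ \max_{\text{bags }X}h(X).$$

### 3.2 Gaps and refutations

A *subcube* $c=\prod_v c_v$ is obtained by fixing some bits of some attributes. It is a *dyadic box* if the fixed bits of each attribute form a prefix. It *meets* $R_e$ if $\prod_{v\in e}c_v$ contains a tuple of $R_e$. A *gap* of $R_e$ is a subcube that fixes bits only in $e$ and does not meet $R_e$.

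If two subcubes conflict in exactly one bit, their *resolvent* fixes all the other bits fixed by either. This is ordinary resolution, with a clause represented by its falsifying assignments. The step is *geometric* if both subcubes are dyadic boxes and, in both, the conflicting bit is the last fixed bit of its attribute.

**Definition 3.1 (Refutation).** A refutation is a sequence of subcubes that ends with the whole space, in which each subcube is a gap or a resolvent of two earlier ones. We write $\mathrm{res}(I)$ for its minimum length. We write $\mathrm{geo}(I)$ for the minimum when only dyadic gaps and geometric steps are allowed.

We say that a box has been *derived* if some box containing it has been.

**Lemma 3.2 (Merging).** Suppose a dyadic box is partitioned along one attribute into $j$ dyadic boxes, all of them derived. Then it can be derived in at most $j-1$ further geometric steps.

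*Proof.* The partition is obtained by repeated halving. Given boxes that contain the two halves of a box $b$, either one of them contains $b$, or their geometric resolvent does. ∎

### 3.3 Walking through a refutation

A *walk* starts at the last subcube of a refutation. At a resolvent, it *asks* for the bit that was resolved, and fixes that bit to our answer. The resulting subcube lies inside one of the premises. The walk moves to that premise by *forgetting* bits. In a geometric refutation, the bit asked is always the first unfixed bit of its attribute.

For a refutation of length $T$, every subcube on every walk belongs to a fixed *list* of at most $3T$ subcubes. Every walk ends at a gap. Hence we obtain a contradiction if we can answer so that the current subcube always meets every relation.

### 3.4 Parity symbols

Let $G$ be a connected graph of minimum degree at least two, with a distinguished vertex $v_0$. A *symbol* of $v$ is a 0/1 labelling of the edges at $v$ whose sum is odd if $v=v_0$ and even otherwise. Symbols of adjacent vertices are *compatible* if they agree on the common edge.

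Every symbol is compatible with some symbol of any given neighbour. However, no choice of symbols for all vertices is compatible along all edges, since the total sum would be both odd and even.

During a walk we keep a labelling of all edges that gives a symbol at every vertex except one, the *defect*. Initially all labels are zero and the defect is $v_0$. Flipping the labels along a path from the defect moves the defect to the other end. It leaves the symbols of vertices off the path unchanged.

## 4 Upper Bounds

### 4.1 Arbitrary queries

**Proposition 4.1 (The loss is at most the arity).** If $Q$ has arity $r$, then every empty instance has $\mathrm{geo}(I)=\tilde O(N^{r\cdot\mathrm{subw}(Q)})$.

*Proof.* The function $h(X)=|X|/r$ is admissible, so the treewidth satisfies $\mathrm{tw}+1\le r\cdot\mathrm{subw}(Q)$. Tries on the relations supply $\tilde O(N)$ dyadic gaps that cover the space. By [3, Theorem 4.9], Tetris refutes such a cover with $\tilde O(N^{\mathrm{tw}+1})$ geometric steps. ∎

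### 4.2 The domino

We call $A,B$ the *centres* of the domino and $\{A_1,B_1\},\{A_2,B_2\}$ its *wings*.

**Proposition 4.2.** The domino has submodular width $3/2$.

*Proof.* The 4-cycle has submodular width $3/2$ [4]. Given an admissible $h$, decompose each 4-cycle with this width and connect two bags that contain $\{A,B\}$. For the lower bound take $h(X)=|X|/2$, and note that some bag has three attributes. ∎

**Theorem 4.3 (Geometric resolution achieves $5/3$).** Every empty instance of the domino has $\mathrm{geo}(I)=\tilde O(N^{5/3})$.

The proof, in Appendix A, splits only on the degrees of the two centres.

## 5 Lower Bounds and Extensions

### 5.1 The domino

**Theorem 5.1 (Geometric resolution needs $5/3$).** The domino has arbitrarily large empty instances with $d=O(\log N)$ and $\mathrm{geo}(I)=\Omega(N^{5/3})$.

In these instances a value consists of four fields, in this order: an $m$-bit *head*, a *flag* bit, an $m$-bit *body*, and a parity symbol for the domino graph, padded to three bits. A value is *long* if its flag is 1. It is *short* if its flag and its body are zero. Centres take long values, and wing attributes take long or short values.

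Each relation contains all pairs with compatible symbols that satisfy the following conditions.

- In $R_{AB}$, the two heads are equal.
- In $R_{AA_j}$ and $R_{BB_j}$, the wing value is short or the two bodies are equal.
- In $R_{A_jB_j}$, at least one value is short.

The instance is empty by Section 3.4, and $N=\Theta(2^{3m})$. Appendix B shows that a geometric refutation needs $\Omega(2^{5m})$ boxes.

### 5.2 General versus geometric resolution

**Theorem 5.2 (The two systems agree in the worst case).** Fix a query and $\gamma>0$, and let $d$ be sufficiently large. For every empty instance $I$ with $N$ tuples and $d$-bit values, there is an empty instance $I'$ with between $N$ and $2^{\gamma d}N$ tuples and $O(d)$-bit values such that
$$\mathrm{geo}(I)\le2^{\gamma d}\,\mathrm{res}(I').$$

Since $\mathrm{res}\le\mathrm{geo}$, the two systems have the same worst-case exponent on instances with $d=O(\log N)$. The proof, in Appendix C, encodes values so that every subcube decodes to a small union of dyadic intervals. Applying it to Theorem 5.1 with small $\gamma$ gives the following.

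**Corollary 5.3.** For every $\epsilon>0$, the domino has arbitrarily large empty instances with $d=O(\log N)$ and $\mathrm{res}(I)\ge N^{5/3-\epsilon}$.

### 5.3 A gap proportional to the arity

**Theorem 5.4 (Resolution loses a factor $\Omega(r)$).** There is an absolute constant $c>0$ such that, for every sufficiently large $r$, some query $Q_r$ of arity $r$ has the following property. It has arbitrarily large empty instances $I$ with $d=O(\log N)$ such that every reordering $I'$ of $I$ satisfies
$$\mathrm{res}(I')\ge N^{\,c\,r\cdot\mathrm{subw}(Q_r)}.$$

We give the construction and the main lemmas here. The proofs are in Appendix D.

#### 5.3.1 The query

Put $D=r-3$, $q=2^D$, $k=q^2$ and $W=2^k$. The *sites* are the $W$ vertices of the hypercube $\{0,1\}^k$. Identify its $k$ *directions* with the points of the plane $\mathbb F_q^2$. The first $D$ coordinates of a site specify a *slope* in $\mathbb F_q$.

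At a site $x$, the $q$ lines with the slope of $x$ partition the directions. For each of these lines, create a complete binary tree of depth $D$ whose leaves are the $q$ directions on the line. Every node of every tree is a separate attribute. Two points lie on only one line, so

$$\text{two distinct directions occur together in at most }\Delta:=W/q\text{ trees.}\tag{1}$$

For a site $x$ and a direction $i$, let $P(x,i)$ be the path from the root to the leaf $i$ in its tree at $x$. Let $U(x,i)$ consist of $P(x,i)$ and the siblings of its nodes.

Define a graph $G$ on the tree attributes. The attributes at each site form a clique. When sites $x,y$ are adjacent in direction $i$, every attribute of $U(x,i)$ is joined to every attribute of $U(y,i)$.

Finally, add two *key* attributes $K_1,K_2$. The query $Q_r$ has

- a *path relation* on $P(x,i)\cup\{K_1,K_2\}$ for all $x$ and $i$;
- a *parity relation* on $\{v,v',K_1,K_2\}$ for each edge $vv'$ of $G$.

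Its arity is $D+3=r$. For any admissible $h$, the sets $U(x,i)$ are cheap on average over $i$. Hence some direction cuts the hypercube cheaply.

**Lemma 5.5.** $\mathrm{subw}(Q_r)\le10W$.

#### 5.3.2 The instance

Let $d$ be a large multiple of $32D^2$, and identify $\{0,1\}^d$ with the field of order $2^d$. For each tree attribute $v$, partition the field into sets $S_{v,a}$ and $L_{v,a}$, where $a$ ranges over the symbols of $v$ in $G$. Make $|S_{v,a}|=2^{d/D}$, and make the sets $L_{v,a}$ as equal in size as possible.

A *key* is a pair $(\kappa_1,\kappa_2)$ with $\kappa_1\ne0$. Under this key, a value $z$ of $v$ is *short with symbol $a$* if $\kappa_1z+\kappa_2\in S_{v,a}$. It is *long with symbol $a$* if $\kappa_1z+\kappa_2\in L_{v,a}$.

Every relation requires $(K_1,K_2)$ to be a key. A parity relation contains all such tuples whose two symbols are compatible. A path relation contains all such tuples in which at most one non-leaf node is long.

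The instance is empty. A tuple of a path relation consists of a key, two arbitrary values and $D-1$ short values. Hence $2^d\le N=O(2^{5d})$.

#### 5.3.3 Making the chosen direction expensive

Consider a process in which trees are opened and closed one at a time, starting with all trees closed. Each open tree *protects* one of its directions. The *score* of a direction is the number of open trees that contain it but do not protect it. We use the following rule.

> When a tree is opened, it protects the direction of highest current score among its leaves. Ties are broken arbitrarily. The choice lasts until the tree is closed.

**Lemma 5.6 (Scores stay small).** Let $D$ be large. If at most $D^5W$ trees are ever open at once, then every score stays below $q^{-1/4}W$.

In an open tree, the *marked* nodes are all the leaves and all the siblings of nodes on the protected path. Every root-to-leaf path contains at most one marked non-leaf. Thus the path relations allow all marked nodes to be long at once.

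A set $X$ of attributes *blocks* a hypercube edge $xy$ in direction $i$ if it contains $U(x,i)$ or $U(y,i)$. It *leaves a giant* if the unblocked edges have a connected component with more than $W/2$ sites.

**Lemma 5.7 (Balanced cuts are expensive).** There is an absolute constant $c_1>0$ such that the following holds at every moment of a process as in Lemma 5.6. If a set $X$ of nodes of open trees leaves no giant, then $X$ contains at least $c_1DW$ marked nodes.

A walk must reach such a set before it can trap the defect. We show that each marked node then costs the refutation a factor $2^{\Omega(d)}$, which gives size $N^{\Omega(DW)}$.

## 6 Conclusion

In the binary encoding, resolution cannot replace the partitioning used by submodular-width algorithms. The worst-case loss in the exponent is proportional to the arity.

Two questions remain. First, how large can the loss be as a function of $w=\mathrm{subw}(Q)$ alone? Our proof and Proposition 4.1 give $\mathrm{subw}(Q_r)=\Theta(W)$, so the resolution exponent can be $\Omega(w\log\log w)$. Second, does a separation hold when a clause may restrict an attribute to an arbitrary set of values, as in the unary encoding? Our instances are easy in that system, since it can refer directly to the parity symbols once any key has been fixed.

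## References

1. M. Abo Khamis, H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624, 2026.
2. M. Abo Khamis, H. Chen. Guanaco: A global-uniformity algorithm for near-submodular-width conjunctive query evaluation. arXiv:2610.05440, 2026.
3. M. Abo Khamis, H. Q. Ngo, C. Ré, A. Rudra. Joins via geometric resolutions: Worst-case and beyond. arXiv:1404.0703; *ACM TODS*, 2016.
4. M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? *PODS*, 2017.
5. N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.
6. K. Alway, E. Blais, S. Salihoglu. Box covers and domain orderings for beyond worst-case join processing. *ICDT*, 2021.
7. A. Atserias. Hard clique formulas for resolution. arXiv:2601.12503, 2026.
8. A. Atserias, A. Bulatov, V. Dalmau. On the power of $k$-consistency. *ICALP*, 2007.
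9. P. Beame, T. Pitassi. Simplified and improved resolution lower bounds. *FOCS*, 1996.
10. K. Bringmann, E. Gorbachev. Separations between submodular-like graph widths. arXiv:2611.17307, 2026.
11. S. de Rezende, N. Fleming, D. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267, 2024.
12. P. Dietz, D. Sleator. Two algorithms for maintaining order in a list. *STOC*, 1987.
13. M. Grohe, D. Marx. Constraint solving via fractional edge covers. *SODA*, 2006.
14. A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. *SODA*, 2018.
15. D. Marx. Tractable structures for constraint satisfaction with truth tables. *Theory Comput. Syst.*, 2011.
16. D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *J. ACM*, 2013.
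17. P. Pudlák. Proofs as games. *Amer. Math. Monthly*, 2000.
18. P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory B*, 1993.
19. M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.
20. G. Tseitin. On the complexity of derivation in propositional calculus. 1968.
21. M. Yannakakis. Algorithms for acyclic database schemes. *VLDB*, 1981.

## A Omitted details from Section 4.2

*Proof of Theorem 4.3.* Suppose a box fixes an attribute $X$ to $x$ and leaves $Y$ free. Let $x$ have $\delta$ neighbours in $R_{XY}$, and suppose the extensions of the box by these neighbours have been derived. The remaining values of $Y$ split into $O(d\delta+1)$ dyadic intervals, each of which gives a gap of $R_{XY}$. By Lemma 3.2, the box is derived in $\tilde O(\delta+1)$ steps. We call this *merging along $XY$*.

Since the join is empty, each $(a,b)\in R_{AB}$ has a wing $j$ with no path $a,a',b',b$ through $A_j,B_j$. We derive the box $\langle a,b\rangle$. Call $a$ *heavy* for wing $j$ if it has more than $N^{1/3}$ neighbours in $R_{AA_j}$, and similarly for $b$. There are $O(N^{2/3})$ heavy values.

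Suppose $a$ is heavy. For every $b'$ that occurs in $R_{BB_j}$ and has no path $a,a',b'$, derive $\langle a,b'\rangle$ by merging along $B_jA_j$. This is possible because each neighbour $a'$ of $b'$ gives a gap $\langle a,a'\rangle$. Then derive all the required boxes $\langle a,b\rangle$ by merging along $BB_j$. The cost is $\tilde O(N)$ for each heavy $a$. Heavy values $b$ are symmetric.

If neither value is heavy, there are at most $N^{2/3}$ pairs consisting of a neighbour $a'$ of $a$ and a neighbour $b'$ of $b$. Each is a gap of $R_{A_jB_j}$. Merging along $BB_j$ and then along $AA_j$ derives $\langle a,b\rangle$ in $\tilde O(N^{2/3})$ steps.

The total so far is $\tilde O(N^{5/3})$. Merging along $AB$ now derives $\langle a\rangle$ for every $a$ occurring in $R_{AB}$. The other values of $A$ are covered by $\tilde O(N)$ gaps, and Lemma 3.2 completes the refutation. ∎

## B Omitted details from Section 5.1

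*Proof of Theorem 5.1.* Choose seven independent random $m$-bit strings: $g,\alpha,\beta$, and one string $\pi_v$ for each wing attribute $v$. A box *spells* a string if one of its twelve head and body fields is completely fixed to that string. A given box spells five of the seven strings with probability $O(2^{-5m})$.

Suppose a geometric refutation has fewer than $c'2^{5m}$ boxes, for a small constant $c'$. Then we can fix the strings so that no box on its list spells five of them.

We answer the bits of $A$ using head $g$, flag 1 and body $\alpha$, and those of $B$ using $g,1,\beta$. A wing attribute $v$ has head $\pi_v$. If its flag is answered 1, its body is $\alpha$ for $A_j$ and $\beta$ for $B_j$. Otherwise its body is zero.

A wing attribute is *declared* if the current box fixes its flag. An attribute is *held* if the box fixes the first bit of its symbol. Symbol bits are answered from the current labelling. We move the defect only through attributes that are not held, so held symbols never change. We maintain three invariants.

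1. The defect is not held.
2. If the defect is in a wing, then no path of unheld attributes leads from it to a centre, and every declared attribute of that wing is long.
3. No wing has two declared long attributes.

If the defect is in a wing, then the box spells $g,\alpha,\beta$. To see this, suppose by symmetry that the defect is $A_j$. Then $A$ is held, which gives $g$ and $\alpha$. Also, either $B$ is held, or $B_j$ is held and hence long. Both cases give $\beta$.

*The flag of a wing attribute $v$ is asked.* If the defect is outside the wing of $v$, answer 0. Otherwise answer 1. In the latter case the box already spells $g,\alpha,\beta,\pi_v$, so no other wing attribute is declared. Invariant 3 is preserved.

*The first symbol bit of $v$ is asked.* If $v$ is not the defect, answer from the labelling. Otherwise, first move the defect as follows.

- If $v$ is in a wing, the box spells $g,\alpha,\beta,\pi_v$. The other attribute of the wing is therefore undeclared, and we move the defect there.
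- If $v$ is a centre and the other centre is not held, move the defect there.
- If $v$ is a centre and the other centre is held, the box spells $g,\alpha,\beta$. At most one wing attribute is declared. Move the defect to the neighbour of $v$ in a wing with no declared attribute.

Each move preserves the invariants.

*Bits are forgotten.* If the defect is in a wing and now has an unheld path to a centre, move it to that centre.

It remains to check that every box on the walk meets every relation. Complete the two values using the chosen strings, and make undeclared wing attributes short. The conditions on heads and bodies hold, and invariant 3 gives the condition on $R_{A_jB_j}$. Two held neighbours have compatible symbols, and an unheld symbol can be chosen compatibly. Thus the walk never reaches a gap, a contradiction. ∎

## C Omitted details from Section 5.2

**Lemma C.1 (Hiding a suffix behind a prefix).** For every integer $b\ge1$ there is an integer $\lambda$ with the following property. For all large $\rho$, with $\ell=b\rho$, there is an injection
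$$F:\{0,1\}^\ell\times[4^\rho]\times\{0,1\}^\ell\to\{0,1\}^{\lambda\rho}$$
such that every subcube $c$ of the target satisfies:

- (a) for all $p,s$, the set $\{z:F(p,s,z)\in c\}$ is empty or a subcube;
- (b) for all but at most $2\lambda$ strings $p$, the set $\{z:F(p,s,z)\in c\text{ for some }s\}$ is empty or all of $\{0,1\}^\ell$.

*Proof.* Put $m=\ell+5\rho$, $K=2^{2b+6}$ and $\lambda=(b+5)K$.

Choose $4^\rho$ random masks $\mu_s\in\{0,1\}^m$. Their last $5\rho$ bits are distinct, except with probability at most $2^{-\rho}$. Every subcube with at most $\rho$ fixed bits contains a mask, except with probability at most $3^me^{-2^\rho}$. Fix masks with both properties.

Divide the $\lambda\rho=mK$ target coordinates into $m$ groups of size $K$. Independently for each $p$, choose a random string $y_p$ and one random *pivot* in each group. Let $Z_p$ be the set of strings that agree with $y_p$ off the pivots. Define $F(p,s,z)$ as the member of $Z_p$ whose pivots read $(z0^{5\rho})\oplus\mu_s$. Property (a) is immediate.

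Two given sets $Z_p$ intersect with probability at most $2^{-m(K-2)}$. Hence all of them are disjoint with probability $1-o(1)$, and then $F$ is injective.

Say that $c$ *sees* $p$ if it intersects $Z_p$ and fixes at least $\rho$ of its pivots. Suppose $c$ fixes $f$ coordinates of a group. The probability that these include the pivot, and that $y_p$ agrees with $c$ on the others, is $(f/K)2^{1-f}\le1/K$. The groups are independent, so $c$ sees $p$ with probability at most
$$2^mK^{-\rho}=2^{-\ell-\rho}.$$
By independence over $p$, the probability that some subcube sees $2\lambda$ strings is at most $3^{\lambda\rho}2^{-2\lambda\rho}=o(1)$.

Finally, suppose $c$ intersects $Z_p$ without seeing $p$. Then it fixes fewer than $\rho$ pivots, so for every $z$ some mask puts $F(p,s,z)$ in $c$. This proves (b). ∎

*Proof of Theorem 5.2.* Let $L$ be a large constant and $\rho=\lceil d/L^2\rceil$. Cut each value into $L$ digits of at most $L\rho$ bits.

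We assign disjoint sets of codewords to suffixes, working from the last digit to the first. The empty suffix has the empty codeword. For a digit $p$ followed by a suffix $y$, put
$$E(py)=\{F(p,s,z):s\in[4^\rho],\ z\in E(y)\}.$$
At each level, $F$ comes from Lemma C.1 with a large enough constant $b$, and $p,z$ are padded with zeros. A complete value receives $4^{L\rho}$ codewords of length $O(d)$.

The *shadow* of a subcube $c$ is $\mathrm{sh}(c)=\{y:E(y)\cap c\ne\emptyset\}$. Let $f_j$ be the largest number of dyadic intervals needed to express a shadow on suffixes of $j$ digits. By (b), each non-exceptional first digit contributes at most one interval. By (a), each exceptional digit contributes at most $4^\rho$ shadows from the previous level. Thus
$$f_0=1,\qquad f_{j+1}\le2^{L\rho}+O(4^\rho f_j).$$
Every shadow of complete values therefore has at most $f=O(8^{L\rho})$ maximal dyadic intervals.

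Form $I'$ by replacing each tuple $(y_v)_{v\in e}$ with all the tuples of $\prod_{v\in e}E(y_v)$. This instance is empty, because an output tuple would decode to an output tuple of $I$. It has at most $4^{L\rho|V|}N$ tuples.

Take a refutation of $I'$. For each of its subcubes $c$ in turn, we derive in $I$ all products of maximal intervals of the sets $\mathrm{sh}(c_v)$. There are at most $f^{|V|}$ such boxes. If $c$ is a gap of $I'$, they are gaps of $I$.

Otherwise $c$ is a resolvent of $c'$ and $c''$ on a bit of some attribute $v$. Then
$$\mathrm{sh}(c_v)\subseteq\mathrm{sh}(c'_v)\cup\mathrm{sh}(c''_v),\qquad
\mathrm{sh}(c_u)\subseteq\mathrm{sh}(c'_u)\cap\mathrm{sh}(c''_u)\quad(u\ne v).$$
Each required box therefore splits along $v$ into at most $2f$ derived boxes, and Lemma 3.2 applies.

The shadow of the whole space is the whole space, so $\mathrm{geo}(I)\le2f^{|V|+1}\mathrm{res}(I')$. Since $L\rho\le d/L+L$, taking $L$ large in terms of $|V|$ and $\gamma$ proves the theorem. ∎

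## D Omitted details from Section 5.3

### D.1 The submodular width

*Proof of Lemma 5.5.* Fix an admissible $h$. For a non-root node $v$ with set of strict ancestors $A_v$, put $\eta(v)=h(A_v\cup\{v\})-h(A_v)$. The strict ancestors of every node of $U(x,i)$ lie in $P(x,i)$. By submodularity,
$$h(U(x,i))\le h(P(x,i))+\sum_{v\in U(x,i)\setminus P(x,i)}\eta(v).$$

Sum over $i$. Each non-root node occurs as a sibling exactly as often as it occurs on a path. Along a path, the values $\eta(v)$ sum to at most $h(P(x,i))\le1$. Hence
$$\sum_i h(U(x,i))\le2k\qquad\text{for every site }x.\tag{2}$$

Split the hypercube recursively. Let $C$ be a face with $j<k/2$ fixed directions. By (2), some free direction $i$ satisfies
$$\sum_{x\in C}h(U(x,i))\le\frac{2k|C|}{k-j}\le4|C|.$$
Put $X_C=\bigcup_{x\in C}U(x,i)$, and split $C$ in direction $i$. At depth $k/2$, stop and let $X_C$ consist of all attributes at sites of $C$. This last set is covered by $k2^{k/2}\le W$ paths.

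Give each face $C$ the bag consisting of the keys and the sets $X_{C'}$, where $C'$ ranges over $C$ and its ancestors. An attribute at $x$ lies in $X_C$ only for faces containing $x$, and these faces form a chain. Its bags therefore form a subtree.

A relation whose sites lie in one final face is covered by the bag of that face. Any other relation joins two sites that are separated when some face $C$ is split, and it is covered by the bag of $C$. So we have a tree decomposition. Each bag has $h$-value at most
$$1+\sum_{j\ge0}4W2^{-j}+W\le10W.\qquad∎$$

### D.2 The scores

*Proof of Lemma 5.6.* Put $\delta=q^{-1/4}$ and $L=\lfloor q^{1/3}\rfloor$. For large $D$ we have $L^2\Delta\le\delta W/2$.

Suppose some score reaches $\delta W$. We show by induction on $m\le L$ that, at some moment, $m$ directions all have score at least
$$\sigma_m=\delta W-\binom m2\Delta.$$
The case $m=1$ is our assumption.

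Consider such a moment and such a set $M$ of $m$ directions. Call an open tree *useful* if it contains exactly one direction of $M$ and does not protect that direction. By (1), each direction of $M$ lies in at least
$$\sigma_m-(m-1)\Delta\ge\delta W-L^2\Delta\ge\delta W/2\tag{3}$$
useful trees.

Let $m<L$, and consider the useful tree that was opened most recently. Just before it was opened, all the other useful trees were already open, with their present protected directions. Every direction of $M$ then had score at least
$$\sigma_m-(m-1)\Delta-1\ge\sigma_{m+1}.$$
The tree chose to protect a direction outside $M$. By the rule, that direction had score at least that of the tree's member of $M$. This gives $m+1$ directions of score at least $\sigma_{m+1}$.

For $m=L$, inequality (3) gives at least $L\delta W/2\ge q^{1/12}W/4$ open trees. This exceeds $D^5W$ for large $D$, a contradiction. ∎

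### D.3 Balanced cuts

We use Talagrand's inequality [19] in the following form. There is an absolute constant $c_0>0$ such that, if $Y\subseteq\{0,1\}^k$ has density between $1/4$ and $3/4$, and exactly $b_i2^k$ edges in direction $i$ leave $Y$, then
$$\sum_{i:\,b_i>0}\frac{b_i}{\log_2(1/b_i)}\ge c_0.\tag{4}$$

*Proof of Lemma 5.7.* Since there is no giant, some union $Y$ of components has density between $1/4$ and $3/4$. Every edge leaving $Y$ is blocked. For each such edge, in direction $i$, choose an endpoint $x$ with $U(x,i)\subseteq X$. Different edges give different pairs $(x,i)$. Put $\delta=q^{-1/4}$.

Suppose first that the directions with $b_i\le2\delta$ contribute at least $c_0/2$ to (4). For them, $\log_2(1/b_i)\ge D/4-1\ge D/5$. Hence at least $c_0DW/10$ edges leave $Y$. Each gives a different leaf in $X$, and leaves are marked.

Otherwise, since every $b_i\le1/2$, we have $\sum_{b_i>2\delta}b_i\ge c_0/2$. A direction $i$ in this sum has $b_iW$ chosen pairs $(x,i)$, whose trees are open and distinct. By Lemma 5.6, more than half of these trees protect $i$.

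A tree protects only one direction. So at least $c_0W/4$ distinct trees have all the siblings of their protected path in $X$. Each contributes at least $D$ marked nodes. In both cases $c_1=c_0/10$ suffices. ∎

### D.4 Choosing a key

Fix any reordering of the instance. From now on, values are described by their new bit strings.

**Lemma D.1 (A key that defeats the reordering).** For large $d$, some key has the following properties for every tree attribute $v$ and every symbol $a$ of $v$.

- (K1) Every subcube of $\{0,1\}^d$ with at most $d/D^2$ fixed bits contains a short value of $v$ with symbol $a$.
- (K2) Every subcube of $\{0,1\}^d$ with at most $d/8$ fixed bits contains a long value of $v$ with symbol $a$.

*Proof.* Under a random key, the map $z\mapsto\kappa_1z+\kappa_2$ sends any two distinct values to a uniformly random distinct pair. This remains true after composing with a fixed permutation.

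For fixed sets $Z,Z'$, the number of elements of $Z$ mapped into $Z'$ therefore has mean $\mu=|Z||Z'|2^{-d}$ and variance at most $\mu$. It is zero with probability at most $1/\mu$.

For $\theta\le1/2$, at most $2^{(H(\theta)+\theta)d}$ subcubes have at most $\theta d$ fixed bits, where $H$ is the binary entropy. With $\theta=1/D^2$, property (K1) thus fails with probability
$$O\big(2^{(H(\theta)+2\theta-1/D)d}\big),$$
which is $o(1)$ for large $D$. Since $|L_{v,a}|=\Omega(2^d)$, property (K2) fails with probability $O\big(2^{(H(1/8)+1/4-1)d}\big)=o(1)$. ∎

### D.5 The size of a refutation

*Proof of Theorem 5.4.* Fix a key from Lemma D.1 and a refutation of length $T$. Put $t=d/(2D^2)$ and $u=d/32$.

**Random choices.** Independently for each tree attribute $v$, choose a uniform string $y_v\in\{0,1\}^d$ and two sets of positions $I_v,J_v$. Each position belongs to $I_v$ with probability $1/(4D^2)$ and to $J_v$ with probability $1/16$, all independently. With probability $1-o(1)$,
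$$|I_v|\le t\quad\text{and}\quad|J_v|\le5d/64\qquad\text{for all }v.\tag{5}$$

An *error* of a subcube at $v$ is a fixed bit that differs from $y_v$. Consider a given subcube.

If it fixes at least $t$ bits of $v$, then it has no error in $I_v$ with probability at most
$$\big(1-1/(8D^2)\big)^t\le e^{-d/(16D^4)}.$$
If it fixes at least $u$ bits of $v$, then its number of errors in $J_v$ is binomial, with mean at least $d/1024\ge2t$. By the Chernoff bound, this number is at most $t$ with probability at most $e^{-d/8192}$.

Call a subcube *bad* if it has one of the following:

- (B1) at least $D^5W$ tree attributes $v$, each with at least $t$ fixed bits and no error in $I_v$;
- (B2) at least $c_1DW$ tree attributes $v$, each with at least $u$ fixed bits and at most $t$ errors in $J_v$.

The choices for different attributes are independent. Hence the list of the refutation contains a bad subcube with probability at most
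$$3T\cdot2^{|V|}\left(e^{-dDW/16}+e^{-c_1dDW/8192}\right).$$

Suppose that $T\le2^{c_2dDW}$, for a sufficiently small absolute constant $c_2>0$. For large $d$, we can then fix the random choices so that (5) holds and no subcube on the list is bad. We construct a walk that never reaches a gap.

**The state of the walk.** A tree attribute is *touched* if at least $t$ of its bits are fixed. A tree is open exactly when it has a touched node. Protected directions are chosen by the rule in Section 5.3.3.

A node of an open tree is *held* if it is unmarked and touched, or if it is marked and has at least $u$ fixed bits. We maintain four invariants for the current subcube $c$.

1. The fixed bits of $K_1,K_2$ agree with the chosen key.
2. No tree attribute $v$ has an error in $I_v$, and each marked $v$ has at most $t$ errors in $J_v$.
3. Each held $v$ has a stored value $z_v\in c_v$ that also obeys the bounds in invariant 2. Its symbol is given by the current labelling. It is long if $v$ is marked, and short otherwise.
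4. The held set leaves a giant, and the defect is an unheld attribute at a site of the giant.

They hold at the start, when nothing is fixed.

**Answering a bit.** We answer key bits from the chosen key. We answer a bit of a tree attribute $v$ from $z_v$ if $v$ is held, and from $y_v$ otherwise. This preserves invariants 1 and 2.

The answer may open the tree of $v$. Every node of that tree then has at most $t$ fixed bits, so its newly marked nodes satisfy invariant 2. Since (B1) never occurs, fewer than $D^5W$ trees are open. Thus Lemmas 5.6 and 5.7 apply throughout the walk.

The answer may also make $v$ held. Let $X$ be the previous held set and $X'=X\cup\{v\}$. If $X'$ left no giant, Lemma 5.7 and invariant 2 would give (B2). So $X'$ leaves a giant, and this giant lies inside the previous one.

The attributes outside $X$ at sites of the previous giant induce a connected subgraph of $G$. Indeed, each site is a clique, and every unblocked hypercube edge provides an edge of $G$ with both ends outside $X$. Moreover, every site of the new giant has an unblocked edge, and hence an attribute outside $X'$. Move the defect to such an attribute along a path that avoids $X$. The symbols of $X$ are unchanged, and the labelling now gives $v$ a symbol $a$.

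We choose $z_v$ as follows.

- If $v$ is unmarked, then $c_v$ has exactly $t$ fixed bits. Also fix the remaining positions of $I_v$ according to $y_v$. At most $2t=d/D^2$ bits are fixed, so (K1) supplies a short value with symbol $a$.
- If $v$ is marked, then $c_v$ has exactly $u$ fixed bits. Also fix the remaining positions of $I_v\cup J_v$ according to $y_v$. At most $u+t+5d/64\le d/8$ bits are fixed, so (K2) supplies a long value with symbol $a$.

Neither choice introduces an error in the positions constrained by invariant 2. All four invariants hold again.

**Forgetting.** Forgetting bits can only remove errors, release held attributes, close trees and enlarge the giant. It preserves the invariants.

**The walk meets every relation.** Complete $K_1,K_2$ to the chosen key.

For a parity relation, use the stored values of held attributes. If both attributes are held, their symbols are compatible. An unheld attribute has fewer than $u$ fixed bits, so by (K2) it can be given any symbol.

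For a path relation, every node that is not marked can be made short. If it is held, its stored value is short. Otherwise it is untouched, and (K1) applies. This includes all nodes of a closed tree. The path has at most one marked non-leaf, so any values for its marked nodes complete a tuple of the relation.

The walk therefore never reaches a gap, a contradiction. We conclude that $T>2^{c_2dDW}$. For large $d$ we have $N\le2^{6d}$. Since $r\le2D$, Lemma 5.5 gives
$$T>N^{c_2DW/6}\ge N^{(c_2/120)\,r\cdot\mathrm{subw}(Q_r)}.$$
The reordering was arbitrary, and no threshold on $d$ depended on it. ∎
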